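# SIMULTANEOUSLY MONOTONE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Progress measured from an exploratory start distribution can lower the return from the true start distribution. We show that this conflict can be removed. Every reinforcement learning algorithm can be converted into one whose announced policies match it from both distributions, and whose expected return never decreases from either, by any amount, in any MDP. With $n$ episodes of length $T$ and action set $A$, the additional error is $O(\sqrt{(T\log|A|+\log n)/n})$. This does not depend on the state space or on the mismatch between the distributions, and it is optimal up to the $\log n$ term. We extend the result to any finite number of overlapping start distributions. The updates are non-parametric, and we prove that no algorithm confined to a finite-dimensional linear family can replace them.

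## 1. INTRODUCTION

Policy search often optimizes the return $\omega$ from an exploratory start distribution $m_e$, although the quantity of interest is the return $\eta$ from the true start distribution $m_0$. The manuscript [1] proposes this substitution and makes two claims about it: that $\omega$ can be optimized without a noticeable decrease in $\eta$, and that doing so needs non-parametric methods. It breaks off before the theorem that was to support them. Kakade and Langford [2] later asked whether each update can improve both measures, and noted that in general it cannot.

A small example shows the difficulty. Let $m_e$ be uniform on $\{1,\dots,d\}$, with $d$ huge, and let $m_0(s)\propto2^{-s}$. Suppose a candidate policy beats the current one by $1/2$ at every state except the first two, where it loses by $1/2$. Rejecting the candidate gives up a large gain in $\omega$. Mixing it in with any positive constant weight lowers $\eta$. Episodes from $m_e$ will almost never show the two bad states.

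Earlier improvement guarantees [2, 3, 4] concern one start distribution, and with sampled data they allow an error term or a failure probability. Eshwar et al. [5] obtain monotone value estimates under function approximation. The closest work is in classification. Pestov [6] built a consistent rule whose expected error is exactly monotone, and Bousquet et al. [7] showed that every classification rule can be made so, at additive cost $O(\sqrt{\log n/n})$. Both protect a single distribution. Multi-group methods [8, 9] handle overlapping populations, but only up to a statistical tolerance.

We obtain exact monotonicity for overlapping distributions, with no assumption on the MDP or on the algorithm being converted. To our knowledge this is new for classification as well. For two distributions the rule is simple. Rank the states by the ratio of $m_0$ to $m_e$, and *adopt the candidate at a state when it is significantly better on the states ranked above it*. Then subtract the test's false alarm probability from the step.

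- Section 2 defines monotone learners.
- Section 3 shows that Markov policies cannot avoid a cost linear in the number of states.
- Section 4 reduces the problem to choosing a step size that depends on the start state.
- Section 5 proves the main theorems and a lower bound.
- Section 6 proves that the update must be non-parametric.

## 2. Preliminaries

An MDP has a measurable state space $S$, a finite action set $A$ with $|A|\ge2$, and episodes of $T$ steps. The total reward $R$ of an episode lies in $[0,1]$. All functions are measurable, and $O(\cdot)$ hides only absolute constants. We write
$$L\equiv T\log|A|.$$

A policy may be randomized and may depend on the episode so far. It is *Markov* if it uses only the current state and time. The uniformly random policy is $u$. A convex combination of policies means drawing one of them at the start of the episode and following it to the end. Two policies are identified if they give the same trajectory law from every state in every MDP.

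Let $J_\pi(s)$ be the expected total reward from $s$, and let $J_\pi(m)=\int J_\pi\,dm$. Then
$$\eta(\pi)=J_\pi(m_0),\qquad \omega(\pi)=J_\pi(m_e).$$

A *learner* is given a list of start distributions, but not the MDP. In each episode it selects a distribution from the list and a policy to run, and observes the trajectory. After $n$ episodes it announces a policy $\pi_n$. Unless stated otherwise, $\pi_0=u$. The learner is *monotone for $m$* if
$$E\,J_{\pi_{n+1}}(m)\ge E\,J_{\pi_n}(m)\qquad\text{for every $n$ and every MDP.}$$
This constrains the announced policies. The policies used to collect data are unrestricted.

The *base algorithm* is an arbitrary learner, with any initial policy. Its output after $N$ episodes is denoted $\tau_N$.

## 3. What Goes Wrong with Markov Policies?

Our policies will make one choice that depends on the start state, and remember it for the episode. Without such memory, protecting $\eta$ prevents generalization across states.

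**Theorem 3.1.** *(Markov policies are inefficient) For every $d$ there is a two-step, two-action MDP with $d+O(1)$ states, and distributions $m_0\le2m_e$, with the following property. A policy that always takes the same action has $\omega=3/4$. Every learner that announces Markov policies and is monotone for $m_0$ has*
$$E\,\omega(\pi_n)\le\frac12+\frac n{2d}.$$

*Proof.* There are two start states, $o$ and $e$. Let $m_0$ be concentrated on $o$, and let $m_e$ be uniform on both. The first action has no effect and earns nothing. State $o$ leads to state $0$, where both actions pay $1/2$. State $e$ leads to a uniform state in $\{1,\dots,d\}$, where action $+$ pays $1$ and action $-$ pays $0$. Call this MDP $\mathcal M$.

Form $\mathcal M_j$ by exchanging the rewards at $j$ and letting $o$ lead to $j$ with probability $1/d$. In $\mathcal M_j$, a Markov policy has $\eta(\pi)=\frac12+\frac1d(\frac12-\pi(+|j))$. Monotonicity forces $E\,\pi_n(+|j)\le1/2$ there.

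Runs in $\mathcal M$ and $\mathcal M_j$ can be coupled to agree until the latter visits $j$. Each episode does so with probability at most $1/d$. Hence $E\,\pi_n(+|j)\le1/2+n/d$ in $\mathcal M$. Substitute this into $\omega(\pi)=\frac14+\frac1{2d}\sum_j\pi(+|j)$. □

Deleting the first step gives the same bound for arbitrary policies when the start distributions can be sampled but are otherwise unknown. So some knowledge of their ratio is also needed.

## 4. Improvement with a State-Dependent Step

Conservative policy iteration [2] moves toward a candidate by a positive constant step. Our step $F(s)$ depends on the start state and may be slightly negative. A negative step is possible if the current policy already contains a little of the candidate, which we arrange by keeping a small weight on $u$. Both this reserve and the cyclic shifts in the next proof are adapted from [7].

**Lemma 4.1.** *For every policy $\tau$ there is a policy $\tau^-$ with $u=e^{-L}\tau+(1-e^{-L})\tau^-$.*

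*Proof.* Identify $A$ with a cyclic group. For $c\in A^T$, let $\tau^c$ add $c_t$ to the action that $\tau$ proposes at step $t$. If $c$ is uniform, each action played is uniform given the past, so the mixture is $u$. Since $\tau^0=\tau$, we can take $\tau^-$ to be the uniform mixture over $c\ne0$. □

Suppose the current policy is $\pi=(1-2\rho)\sigma+2\rho u$, for some policy $\sigma$ and $0<\rho\le1/2$. Set half of the reserve aside by writing
$$\pi=(1-\rho)\bar\pi+\rho u,\qquad \bar\pi=\frac{(1-2\rho)\sigma+\rho u}{1-\rho}.$$
For a candidate $\tau$, let $g=J_\tau-J_{\bar\pi}$.

**Lemma 4.2.** *Given any $F:S\to[-\rho e^{-L},1]$, one can construct, without knowing the MDP, a policy $\pi'=(1-\rho)\sigma'+\rho u$ such that*
$$J_{\pi'}=J_\pi+(1-\rho)Fg.\tag{4.1}$$

*Proof.* By lemma 4.1, $\bar\pi=p\tau+(1-p)\chi$ for some policy $\chi$, where $p=\rho e^{-L}/(1-\rho)$. From start state $s$, let $\sigma'$ follow $\tau$ with probability $p+(1-p)F(s)$ and follow $\chi$ otherwise. This probability lies in $[0,1]$, and $J_{\sigma'}=J_{\bar\pi}+Fg$. □

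Starting from $u$, these updates can be repeated forever, with $\rho=2^{-i}$ in the $i$th update.

One episode gives an unbiased observation of $g$. Draw $s\sim m$, and toss a fair coin to decide whether to run $\tau$ or $\bar\pi$. Draw a random sign with mean $2R-1$, and reverse it if $\bar\pi$ was run. The result $y\in\{\pm1\}$ satisfies $E[y|s]=g(s)$.

This leaves a statistical problem. We are given $N$ independent pairs $(s_i,y_i)$, with $s_i\sim m$ and $E[y_i|s_i]=g(s_i)$, for an unknown $g:S\to[-1,1]$. For $0<\delta<1$, a *$\delta$-gate* is a rule that turns these pairs into a function $F:S\to[-\delta,1]$. It *protects* $m'$ if
$$E\int Fg\,dm'\ge0\quad\text{for every }g.$$
Its *loss* is $\sup_g\{\int g\,dm-E\int Fg\,dm\}$.

**Theorem 4.3.** *Perform the update (4.1) with a $\delta$-gate of loss at most $\varepsilon$, where $\delta\le\rho e^{-L}$. Conditionally on $\pi$ and $\tau$, every protected $m'$ satisfies $E\,J_{\pi'}(m')\ge J_\pi(m')$. Moreover,*
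$$E\,J_{\pi'}(m)\ge J_\tau(m)-\varepsilon-\rho.$$

*Proof.* The first claim follows by integrating (4.1). For the second, $J_u\ge0$ gives
$$E\,J_{\pi'}(m)\ge(1-\rho)\Big(J_{\bar\pi}(m)+\int g\,dm-\varepsilon\Big)=(1-\rho)(J_\tau(m)-\varepsilon).\qquad\square$$

## 5. Protecting Several Performance Measures

This section has three parts:

- in 5.1, we protect two arbitrary distributions
- in 5.2, we protect any finite number
- in 5.3, we bound the cost from below

### 5.1. Improving $\omega$ and $\eta$ together.

Fix a score $z:S\to\mathbb R$. Call a distribution $m'$ *increasing relative to $m$* if $m'=wm+m^\perp$, where $w\ge0$ is a nondecreasing function of $z$, and the measure $m^\perp$ is concentrated on states $s$ with $m\{z\ge z(s)\}=0$. The distribution $m$ itself qualifies.

**Lemma 5.1.** *(Ranking gate) There is a $\delta$-gate, depending only on $z$, $N$ and $\delta$, that protects every distribution increasing relative to $m$. Its loss is at most*
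$$\delta+\sqrt{\frac{2\log(1/\delta)}N}+\frac{1.3}{\sqrt N}.$$

*Proof.* To break ties, attach an independent uniform tag $v_i\in[0,1]$ to each sample, and write $x_i=(s_i,v_i)$. Order points $x=(s,v)$ lexicographically by $(z(s),v)$. Let $\bar m$ be the law of $x_i$. Independent draws from $\bar m$ are almost surely untied.

Let $\xi_1,\dots,\xi_N$ be independent fair signs. Put $b=\sqrt{2N\log(1/\delta)}$ and $\delta_0=\Pr(\sum_i\xi_i\ge b)$. Hoeffding's inequality gives $\delta_0\le\delta$. Define
$$Y_i(x)=\begin{cases}y_i&\text{if }x_i\succ x,\\ \xi_i&\text{otherwise,}\end{cases}
\qquad
F(s)=\Pr_{v,\xi}\Big(\sum_iY_i(s,v)\ge b\Big)-\delta_0,$$
where $v$ is uniform. Then $F$ takes values in $[-\delta,1]$.

For fixed $x$, the $Y_i(x)$ are independent signs with common mean
$$G(x)=\int_{x'\succ x}g\,d\bar m.$$
Let $h(\mu)+\delta_0$ be the probability that $N$ independent signs of mean $\mu$ sum to at least $b$. Then $E\,F(s)=E_v\,h(G(s,v))$. The function $h$ is a polynomial, is nondecreasing on $[-1,1]$, and has $h(0)=0$. Therefore
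$$\Psi(\mu)\equiv\int_0^\mu h(t)\,dt\ge0\qquad\text{for all }\mu\in[-1,1].$$

Let $U$ be any upward closed set. Splitting $U^{j+1}$ according to which coordinate is lowest gives
$$\Big(\int_Ug\,d\bar m\Big)^{j+1}=(j+1)\int_Ug\,G^j\,d\bar m.$$
Applying this to each monomial of $h$ yields
$$\int_Ug\,h(G)\,d\bar m=\Psi\Big(\int_Ug\,d\bar m\Big)\ge0.\tag{5.1}$$

Now let $m'=wm+m^\perp$ be increasing. On the states carrying $m^\perp$ we have $G=0$, so $E\,F=0$. Each set $\{w>t\}$ is upward closed, and $w=\int_0^\infty1\{w>t\}\,dt$. By (5.1) and Fubini's theorem,
$$E\int Fg\,dm'=\int_0^\infty\Psi\Big(\int_{w>t}g\,dm\Big)dt\ge0.$$

For the loss, put $\mu=\int g\,dm$. By (5.1), we must bound $\mu-\Psi(\mu)$. This is nonpositive if $\mu\le0$. Otherwise, Hoeffding's inequality gives
$$\mu-\Psi(\mu)=\int_0^\mu(1-h(t))\,dt\le\delta_0+\frac bN+\int_0^\infty e^{-Nt^2/2}\,dt.$$
The last integral is less than $1.3/\sqrt N$. □

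Completing a partial sequence with fair coins goes back to Cover's work on sequential prediction [10], and prediction with very small loss is studied in [11]. Here the ranking of states plays the role of time.

**Theorem 5.2.** *(Two measures) For any $m_0$, $m_e$ and base algorithm, there is a learner that is monotone for both distributions and has the following guarantee. In every MDP, for each $N\in\{2,4,8,\dots\}$ and $n\ge6N$,*
$$E\,\omega(\pi_n)\ge E\,\omega(\tau_N)-\varepsilon_N,\qquad E\,\eta(\pi_n)\ge E\,\eta(\tau_N)-\varepsilon_N,$$
*where*
$$\varepsilon_N=5\sqrt{\frac{T\log|A|+\log N}N}.$$

*Proof.* Let $z=dm_0/d(m_0+m_e)$. Then $m_e\{z=1\}=0$, and $m_0=\frac z{1-z}m_e$ on $\{z<1\}$. So $m_0$ is increasing relative to $m_e$ for the score $z$. By symmetry, $m_e$ is increasing relative to $m_0$ for the score $1-z$.

The learner works in stages $N=2,4,8,\dots$. In each stage it runs a fresh copy of the base algorithm to get $\tau_N$. It then makes two updates toward $\tau_N$, each using the ranking gate with $N$ fresh episodes and $\delta=\rho e^{-L}$. The first samples from $m_e$ and uses $z$. The second samples from $m_0$ and uses $1-z$. Between updates the announced policy is unchanged.

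Both updates protect both distributions, so the learner is monotone by theorem 4.3. Stage $N$ ends before episode $6N$, and its updates have $N^{-2}\le\rho\le N^{-1}$. By theorem 4.3 and lemma 5.1, each update falls short of $\tau_N$ on its own sampling distribution by at most
$$\frac{1.5}N+2\sqrt{\frac{L+\log N}N}+\frac{1.3}{\sqrt N}\le\varepsilon_N$$
in expectation. Later updates preserve these bounds by monotonicity. □

The learner therefore inherits any guarantee that the base algorithm has for expected $\omega$ or $\eta$, up to $\varepsilon_N$. Computing the gate takes only a sort and binomial tail probabilities.

If the second update is omitted, $m_0$ need not be known or sampled. Given only a ranking of the states, the learner matches the base algorithm on $\omega$ and is monotone for *every* distribution increasing relative to $m_e$.

The theorem also covers normalized $\gamma$-discounted returns with rewards in $[0,1]$. The reward at an independent geometric time serves as $R$. In stage $N$, make the candidate act uniformly after $T=\lceil\log N/(1-\gamma)\rceil$ steps. Lemma 4.1 then holds with this $T$, and the truncation costs at most $1/N$.

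### 5.2. What about more than two?

Three distributions need not share a ranking, so a different gate is required.

Let $m_1=m,m_2,\dots,m_K$ be arbitrary distributions. Let $r_k$ be any positive multiple of the density of the absolutely continuous part of $m_k$ with respect to $m$, with $r_1=1$. For $B\ge1$ define
$$\zeta(B)=m\big\{s:\ r_k(s)\notin\{0\}\cup[1/B,B]\text{ for some }k\big\}.$$
We always have $\zeta(B)\to0$ as $B\to\infty$.

**Lemma 5.3.** *Let $N\ge2$ and $\ell=\log(NB)$. There is a $\delta$-gate that protects $m_1,\dots,m_K$ and has loss at most*
$$\zeta(B)+2\delta+O\left(\sqrt{\frac{K\ell\,(\log(1/\delta)+K\ell)}N}\right).$$
*For every $g$, with probability at least $1-\delta$ it also satisfies $\int Fg\,dm_k\ge-\delta$ for all $k$.*

The proof is in section 7.

**Theorem 5.4.** *(Any finite family) Fix distributions $m_1=m_e,m_2,\dots,m_K$, a base algorithm, a number $0<\alpha\le|A|^{-T}$, and numbers $B_N\ge1$. Put $\ell=\log(NB_N)$. There is a learner with the following properties in every MDP.*

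1. *It is monotone for every $m_k$.*
2. *For each $N\in\{2,4,8,\dots\}$ and $n\ge4N$,*
$$E\,\omega(\pi_n)\ge E\,\omega(\tau_N)-\zeta(B_N)-O\left(\sqrt{\frac{K\ell\,(\log(1/\alpha)+K\ell)}N}\right).$$
3. *With probability at least $1-\alpha$, for every $k$, the decreases of $J_{\pi_n}(m_k)$ over the entire run sum to at most $\alpha$.*

*Proof.* In stage $N$, obtain $\tau_N$ and make one update toward it. Use lemma 5.3 with $m=m_e$, $B=B_N$ and $\delta=\alpha/N$. Here $\rho=1/N$, so $\delta\le\rho e^{-L}$. The stage ends before episode $4N$, and theorem 4.3 gives the first two claims. The third follows from (4.1), the last part of lemma 5.3, and a union bound, since $\sum_N\alpha/N=\alpha$. □

With $B_N=\exp(N^{1/4})$, the error tends to zero for every finite family of distributions. To match the base algorithm on all $K$ of them, make $K$ updates per stage, one sampled from each. The bound in claim 2 then holds for each $m_k$, with its own $\zeta$, once $n\ge2(K+1)N$.

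An important case is when each $m_k$ is $m_e$ conditioned on a set of states. We may then take $r_k$ to be an indicator, so $B=1$ and $\zeta=0$. The sets can overlap in exponentially many ways, yet the cost is polynomial in $K$. With $T=1$, and the final state revealing a label, this shows that every classification rule can be made exactly monotone on $K$ overlapping groups at once.

### 5.3. How much must monotonicity cost?

**Theorem 5.5.** *For all $K$, $T$ and $A$, there are distributions $m_1,\dots,m_K$, with average $m_e$, and a family of MDPs with the following properties. Some algorithm finds an optimal policy for every member in $K|A|T$ episodes. For every learner monotone for all the $m_k$, with any initial policy, and every $n\ge1$, some member has*
$$\max_\pi\omega(\pi)-E\,\omega(\pi_n)\ge\frac1{100}\min\Big\{1,\sqrt{KL/n}\Big\}.$$

*Proof.* Take $K$ disjoint combination locks, and let $m_k$ start lock $k$. Lock $k$ has a combination $c_k\in A^T$. Each state, including the final one, records the lock, the time, and whether all actions so far were correct. The only reward is a final Bernoulli variable. Its mean is $1/2+\epsilon_k$ if the combination was played and $1/2$ otherwise. The family consists of the instances with all $\epsilon_k>0$. Trial and error finds each combination in $|A|T$ episodes.

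Let $p_k(\pi)$ be the probability that $\pi$ opens lock $k$, so that $J_\pi(m_k)=1/2+\epsilon_kp_k(\pi)$. The values of $E\,p_k(\pi_0)$ for the different choices of $c_k$ sum to one. Choose $c_k$ with $E\,p_k(\pi_0)\le e^{-L}$.

If $\epsilon_k<0$, monotonicity forces $E\,p_k(\pi_n)\le e^{-L}$, whatever the other locks pay. By continuity the same holds at $\epsilon_k=0$. (A similar continuity argument is used in [12].)

Now set every $\epsilon_k$ to $\epsilon=\frac15\min\{1,\sqrt{KL/n}\}$. At least half of the locks receive at most $2n/K$ episodes in expectation. Fix such a $k$. By the chain rule, the relative entropy of this run with respect to the run with $\epsilon_k=0$ is at most
$$(2n/K)\cdot4\epsilon^2\le0.32L.$$
Suppose $E\,p_k(\pi_n)\ge0.9$. Apply the data processing inequality to a coin of bias $p_k(\pi_n)$. This coin has entropy less than $0.33$, so the same relative entropy is at least $0.9L-0.33$. Since $L\ge\log2$, this is at least $0.4L$, a contradiction.

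Thus at least half of the locks each lose $\epsilon/10$ or more. □

Taking $K=1$ shows that theorem 5.2 is optimal apart from the $\log N$ term. With $\alpha=|A|^{-T}$ and $\zeta=0$, theorem 5.4 is optimal up to logarithmic factors whenever $K\le T\log|A|$. We do not know whether its $K^2$ term, or its dependence on $B$, can be removed. Its gate is also not computationally efficient.

## 6. Why the Update Must Be Non-Parametric

Both gates vary with the ratio of the start distributions in a way that no fixed finite basis captures. We now show that this is unavoidable for any algorithm, however much data it has.

It suffices to consider $T=1$ and $A=\{+1,-1\}$. Identify a policy with its probability $\pi(s)$ of taking action $+1$, so that $u=1/2$. Let $m_0=wm_e$ with $w$ bounded, and identify functions that agree $m_e$-almost everywhere. Let $V$ be either

- a finite-dimensional space of bounded functions, or
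- the space of all bounded functions of a given feature map.

Let $\Pi_V$ be the set of policies with $\pi-u\in V$. The first case covers mixtures of finitely many fixed policies. The second covers every architecture built on the given features.

**Theorem 6.1.** *(Parametric learners cannot move) Suppose $V$ is not closed under multiplication by $w$. Then there is an MDP in which:*

1. *$\eta$ and $\omega$ rank the policies of $\Pi_V$ in the same order;*
2. *some policy in $\Pi_V$ is strictly better than $u$ under both;*
3. *every learner that announces policies in $\Pi_V$ and is monotone for $m_0$ and $m_e$ has $E\,\eta(\pi_n)=\eta(u)$ and $E\,\omega(\pi_n)=\omega(u)$ for all $n$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(m_e)$, and let $P$ be the orthogonal projection onto the closure of $V$. In both cases $P$ maps bounded functions into $V$ and is a bounded operator in the supremum norm. In the second case it is a conditional expectation.

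Choose $f\in V$ with $wf\notin V$, and put $q=wf-P(wf)$. Then $q$ is bounded, $Pq=0$, and $\langle wq,f\rangle=\langle q,q\rangle>0$. Write $Pw$ for the operator $g\mapsto P(wg)$, and define
$$g_t=\epsilon\sum_{j\ge0}t^j(Pw)^jq.$$
Choose $t_0,\epsilon>0$ so small that, for $|t|\le t_0$, the series converges absolutely in the supremum norm, $|g_t|\le1$, and $\langle wg_t,f\rangle>0$.

Let $\mathcal M_t$ be the MDP in which action $a$ at state $s$ pays a Bernoulli reward of mean $(1+ag_t(s))/2$. Since $g_t=\epsilon q+tP(wg_t)$, we have $Pg_t=tP(wg_t)$. Thus every $\pi\in\Pi_V$ satisfies
$$\omega(\pi)-\omega(u)=\langle g_t,\pi-u\rangle=t\,\langle wg_t,\pi-u\rangle=t\,\big(\eta(\pi)-\eta(u)\big).\tag{6.1}$$
For $t>0$ this gives the first claim. Adding a small positive multiple of $f$ to $u$ gives the second.

Fix a learner as in the third claim, and let $\phi(t)=E\,\eta(\pi_n)-\eta(u)$ in $\mathcal M_t$. Write $E_*$ for expectation when all rewards are fair coins. A change of measure gives
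$$\phi(t)=E_*\Big[\langle wg_t,\pi_n-u\rangle\prod_{i=1}^n\big(1+a_i(2R_i-1)g_t(s_i)\big)\Big].$$
Each factor is a uniformly absolutely convergent power series in $t$, so $\phi$ is analytic on $(-t_0,t_0)$.

Monotonicity and (6.1) give $\phi(t)\ge0$ and $t\phi(t)\ge0$. Hence $\phi$ vanishes for $t<0$, and by analyticity it vanishes on the whole interval. Any $\mathcal M_t$ with $0<t<t_0$ has all three properties. □

Analyticity is used in a similar way to rule out unbiased tests of multiparameter hypotheses [13]. Here, a learner that must stand still when the two measures conflict is forced to stand still when they agree.

The closure condition is severe. If a nonzero finite-dimensional $V$ satisfies it, then multiplication by $w$ is a symmetric operator on $V$ and has an eigenvector. So $w$ is constant on a set of positive measure. *If $w(s)$ has a continuous distribution under $m_e$, the theorem therefore applies to every nonzero finite-dimensional $V$.* If $S$ is finite and $w$ takes distinct values, polynomial interpolation shows that a closed $V$ is spanned by indicators of single states, which is table lookup.

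The theorem concerns the linear span of a policy class. It does not exclude a nonlinear parameterization with infinite-dimensional span whose inputs determine $w$.

## 7. Appendix

This section proves lemma 5.3. We first select a region on which every affected distribution shows a significant gain. We then remove a bias, so that the expected harm from a wrong selection is bounded by a small quantity quadratic in $g$. Finally, we add a small kernel step whose expected gain covers that harm for all $K$ distributions at once.

**Setup.** Fix an $m$-null set carrying the singular parts of all the $m_k$. Let $S_B$ consist of the states outside it at which every $r_k$ lies in $\{0\}\cup[1/B,B]$. Our gate vanishes off $S_B$.

Put $w_k=Br_k$ on $S_B$ and $w_k=0$ elsewhere, so that $w_k$ takes values in $\{0\}\cup[1,B^2]$. To protect $m_k$ it suffices to show $E\int w_kFg\,dm\ge0$. Define
$$U_k=\{w_k>0\},\qquad W_k=\lceil Nw_k\rceil,\qquad Q=\lceil NB^2\rceil,\qquad M=(Q+1)^K.$$
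A *cell* is a level set of $(W_1,\dots,W_K)$. There are at most $M$ cells. Each $U_k$, including $U_1=S_B$, is a union of cells.

Let $H(j)=\sum_{i=1}^j1/i$, with $H(0)=0$, and set
$$\beta=\frac\delta{2^{K+2}NM^2},\qquad\Lambda=1+\log\frac M\beta,\qquad\lambda=\sqrt{\frac{\Lambda KH(Q)}N}.$$
Then $\log M\le2K\ell$, $H(Q)=O(\ell)$, and $\Lambda=O(\log(1/\delta)+K\ell)$. If $\lambda>1/2$, the gate $F=0$ has loss at most $1<2\lambda$ and proves the lemma. So assume $\lambda\le1/2$.

We use one tail bound throughout. Suppose the pairs $(s_i,y_i)$ are independent, though not necessarily identically distributed. If $c:S\to[0,1]$ satisfies $\sum_iE[y_ic(s_i)]\le2$, then
$$\Pr\Big(\sum_i(y_i-\lambda)c(s_i)\ge\Lambda/\lambda\Big)\le\frac\beta M.\tag{7.1}$$
To see this, use $e^{x-x^2}\le1+x$ for $x\ge-1/2$, as in [14]. It gives $e^{\lambda(y-\lambda)c}\le1+\lambda yc$. By independence and Markov's inequality, the probability is at most $e^{2\lambda-\Lambda}\le\beta/M$.

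**Step 1: selecting a region.** For $\theta\in\{0,\dots,Q\}^K$, let
$$X_\theta=\{s\in S_B:W_k(s)\le\theta_k\text{ for all }k\}.$$
With a fixed rule for ties, let $\hat\theta$ maximize
$$\sum_i(y_i-\lambda)1_{X_\theta}(s_i)-\frac\Lambda\lambda\sum_kH(\theta_k).\tag{7.2}$$
Put $F_0=1_{X_{\hat\theta}}$, and let $\mathcal E_k$ be the event $\hat\theta_k\ge1$. Note that
$$0\le F_0(s)\le1_{\mathcal E_k}\qquad\text{for }s\in U_k.\tag{7.3}$$

For $\theta_k\ge1$, let $c_{\theta,k}=W_k1_{X_\theta}/\theta_k$. This function takes values in $[0,1]$, is constant on cells, and vanishes off $U_k$.

On $\mathcal E_k$, lowering $\hat\theta_k$ to any $t\in\{0,\dots,\hat\theta_k-1\}$ cannot increase (7.2). Therefore
$$\sum_i(y_i-\lambda)1_{X_{\hat\theta}}(s_i)1\{W_k(s_i)>t\}\ge\frac\Lambda\lambda\big(H(\hat\theta_k)-H(t)\big).$$
Sum over $t$, use $\sum_{t=0}^{j-1}(H(j)-H(t))=j$, and divide by $\hat\theta_k$. This gives
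$$\sum_i(y_i-\lambda)c_{\hat\theta,k}(s_i)\ge\Lambda/\lambda\qquad\text{on }\mathcal E_k.\tag{7.4}$$

Suppose a fixed $\theta$ has $\int_{X_\theta}w_kg\,dm<0$. Then $X_\theta$ meets $U_k$, so $\theta_k\ge N$. Since $|W_k-Nw_k|\le1$, we get $E[y_ic_{\theta,k}(s_i)]\le1/N$. By (7.1), (7.4) and a union bound over $\theta$,
$$\Pr\Big(\int w_kF_0g\,dm<0\Big)\le\beta.\tag{7.5}$$

Next compare $\hat\theta$ with $(Q,\dots,Q)$ in (7.2). By the choice of $\lambda$,
$$\frac1N\sum_iy_iF_0(s_i)\ge\frac1N\sum_iy_i1_{S_B}(s_i)-2\lambda.$$
By Hoeffding's lemma, the expected maximum over $\theta$ of $\frac1N\sum_iy_i1_{X_\theta}(s_i)-\int_{X_\theta}g\,dm$ is at most $\sqrt{2\log M/N}$. Hence
$$E\int F_0g\,dm\ge\int g\,dm-\zeta(B)-2\lambda-\sqrt{2\log M/N}.\tag{7.6}$$

**Step 2: removing the bias.** Let $D_k$ act on functions of the sample by averaging over fresh fair signs $y_i$ at all $i$ with $s_i\in U_k$. These operators are positive and commute. Write $D_{\mathcal J}=\prod_{k\in\mathcal J}D_k$. In the manner of the Efron–Stein decomposition [15], define
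$$F_1(s)=\prod_{k:\,s\in U_k}(I-D_k)\,F_0(s).$$
This function is constant on cells. It depends on each sample only through its cell and its sign.

With all the $s_i$ fixed and the signs in $U_k$ fair, each $y_ic_{\theta,k}(s_i)$ has mean zero. So (7.1), (7.4) and a union bound give $D_k1_{\mathcal E_k}\le\beta$ for every sample. Expanding the product and using (7.3),
$$|F_1-F_0|\le2^K\beta\le\delta/2.\tag{7.7}$$

Fix $k$. Summing over the cells $C\subseteq U_k$, put
$$\Gamma=\sum_C\Big|\int_Cg\,dm\Big|,\qquad\Gamma'=\sum_C\Big|\int_Cw_kg\,dm\Big|.$$
We claim that
$$E\int w_kF_1g\,dm\ge-2^{K+1}N\beta\,\Gamma\Gamma'=-\frac\delta{2M^2}\Gamma\Gamma'.\tag{7.8}$$

If $\Gamma\ge1/N$, then (7.5) and (7.7) bound the left side below by $-(1+2^K)\beta\Gamma'$, which suffices.

Suppose instead that $\Gamma<1/N$, and fix $s\in U_k$. Write $F_1(s)=(I-D_k)Z$, where $Z$ is the result of applying the remaining factors to $F_0(s)$. By (7.3), $|Z|$ is bounded by a sum of at most $2^K$ terms of the form $D_{\mathcal J}1_{\mathcal E_k}$.

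Let $\nu$ be the law of one sample's cell and sign. Let $\nu'$ be the same law with the sign made fair on $U_k$. Then $\sum_o|\nu(o)-\nu'(o)|=\Gamma$, where $o$ ranges over cell–sign pairs. Changing one sample at a time gives
$$E\,F_1(s)=E_{\nu^N}Z-E_{(\nu')^N}Z=\sum_{i=1}^N\sum_o\big(\nu(o)-\nu'(o)\big)E_{i,o}Z.$$
Here $E_{i,o}$ fixes sample $i$ at $o$, draws the earlier samples from $\nu$, and draws the later ones from $\nu'$.

Now $E_{i,o}D_{\mathcal J}1_{\mathcal E_k}$ is the probability of $\mathcal E_k$ under a law with independent samples. Each sample $j\ne i$ has law $\nu$ with the sign made fair on some union of cells. So $E[y_jc_{\theta,k}(s_j)]\le\Gamma<1/N$ for every $\theta$. Sample $i$ contributes at most $1$ to the sum of these means. By (7.1), (7.4) and a union bound, the probability is at most $\beta$.

It follows that $|E_{i,o}Z|\le2^K\beta$, and so $|E\,F_1(s)|\le2^KN\beta\Gamma$. Multiplying by $|\int_Cw_kg\,dm|$ and summing over cells proves (7.8).

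**Step 3: paying for the harm.** For $s,s'$ in the same cell of $S_B$, define
$$\kappa(s,s')=\prod_{l:\,s\in U_l}\frac{1+w_l(s)w_l(s')}{w_l(s)+w_l(s')},$$
and let $\kappa=0$ otherwise. Each factor is at most $B^2$, so $0\le\kappa\le M$. Put $F_2(s)=y_1\kappa(s,s_1)/M$, which lies in $[-1,1]$.

For $a,a'\ge1$ we have
$$\frac{1+aa'}{a+a'}=1+\int_0^\infty(a-1)e^{-ta}\,(a'-1)e^{-ta'}\,dt.$$
Thus each factor of $\kappa$ is $1$ plus a positive semidefinite kernel. Sums and products of positive semidefinite kernels are positive semidefinite. So on a cell $C\subseteq U_k$,
$$\big(w_k(s)+w_k(s')\big)\kappa(s,s')=1+w_k(s)w_k(s')+\kappa'(s,s')$$
with $\kappa'$ positive semidefinite. Symmetrizing in $s$ and $s'$,
$$\begin{aligned}
E\int w_kF_2g\,dm&=\frac1{2M}\sum_{C\subseteq U_k}\iint_{C\times C}\big(w_k(s)+w_k(s')\big)\kappa(s,s')g(s)g(s')\,dm\,dm\\
&\ge\frac1{2M}\sum_{C\subseteq U_k}\left[\Big(\int_Cg\,dm\Big)^2+\Big(\int_Cw_kg\,dm\Big)^2\right].
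\end{aligned}$$
There are at most $M$ cells, so the Cauchy–Schwarz inequality gives
$$E\int w_kF_2g\,dm\ge\frac{\Gamma^2+\Gamma'^2}{2M^2}\ge\frac{\Gamma\Gamma'}{M^2}.\tag{7.9}$$

**The gate.** Let
$$F=\frac{F_1+\frac\delta2F_2}{1+\delta}.$$
By (7.8) and (7.9), $F$ protects every $m_k$.

By (7.7), $|(1+\delta)F-F_0|\le\delta$. Hence $F$ takes values in $[-\delta,1]$, and $|F-F_0|\le2\delta$. With (7.6), this gives the stated loss.

Finally, by (7.5), with probability at least $1-K\beta\ge1-\delta$ we have $\int F_0g\,dm_k\ge0$ for all $k$. On that event, $\int Fg\,dm_k\ge-\delta$ for all $k$. □
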